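\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{booktabs,float,algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Acceleration of Splitting Algorithms for Comonotone Inclusions:
the Residual Rate $1/N^2$ without an Objective Function}
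\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the deterministic oracle complexity of the
inclusion $0\in(A+B)(x)$ in a real Hilbert space, where $A$ is maximal
$\rho$-comonotone, $B$ is $\nu$-cocoercive and $\sigma:=\rho+\nu\ge0$. Halpern
acceleration of the forward-backward map gives a residual of order $R/(\nu N)$ after
$N$ iterations, where $R$ is the initial distance to a solution. We show that, when
resolvents of both operators are available, the optimal order is
$R/(\nu N+\sigma N^2)$. It is attained by a single-loop scheme with explicit
trigonometric coefficients, in which the iterate and its anchor move towards each
other. If $B$ is a gradient, forward evaluations of $B$ suffice, and the optimal order
is the same with $\min\{\sigma,\nu\}$ in place of $\sigma$. The operator $A$ need be
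neither monotone nor a subdifferential, and the rates concern the unscaled, unsquared
residual $\dist(0,(A+B)(x_N))$. For $\sigma>0$, a horizon-free version has residual
$o(1/n^2)$ and converges strongly to the solution nearest to a prescribed point.
\end{abstract}

\section{Introduction}

Throughout, $\Hi$ is a real Hilbert space. We study the problem
\begin{equation}\label{eq:problem}
\text{find } x\in\Hi \text{ such that } 0\in(A+B)(x),
\end{equation}
where $A:\Hi\rightrightarrows\Hi$ is maximal $\rho$-comonotone in the sense of
Bauschke, Moursi, and Wang~\cite{BMW}, and $B:\Hi\to\Hi$ is $\nu$-cocoercive. The
modulus $\rho$ may be negative, so \eqref{eq:problem} covers certain
nonconvex-nonconcave saddle problems as well as composite convex minimization and
cocoercive variational inequalities. We measure accuracy by the residual
\[
\Res(x):=\inf\{\|a+Bx\|:a\in Ax\}.
\]
We write $\sigma:=\rho+\nu$, and $R$ for the distance from the starting point to a
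solution.

The usual way to accelerate a splitting method is to fix its step size and accelerate
the resulting nonexpansive map $T$. For the iteration of Halpern~\cite{Halpern},
\begin{equation}\label{eq:halpern}
y_{n+1}=\frac{1}{n+2}\,y_0+\frac{n+1}{n+2}\,Ty_n,
\end{equation}
Lieder~\cite{Lieder} proved that $\|y_n-Ty_n\|\le 2R/(n+1)$; see also Kim~\cite{Kim}.
Yoon, Kim, Suh, and Ryu~\cite{YKSR} found a second, ``dual'' iteration with the same
bound at a prescribed horizon, and Bo\c{t} and Nguyen~\cite{BN} obtained the rate
$o(1/n)$ on each instance. Nguyen-Trung, Necoara, and
Tran-Dinh~\cite[Section~3.3]{NNT} apply fixed-point acceleration to the
forward-backward map of \eqref{eq:problem} with $-\nu<\rho\le0$. By the lower bound of
Park and Ryu~\cite{PR}, a method that uses only the nonexpansiveness of $T$ cannot
improve on the order $1/n$.

From the dynamical side, Tang and Dong~\cite{TD} recently associated with
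\eqref{eq:problem} the system
\[
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\frac{d}{dt}T_{\lambda(t),\gamma(t)}(x(t))
+b(t)T_{\lambda(t),\gamma(t)}(x(t))=0,
\]
where $T_{\lambda,\gamma}=\lambda^{-1}(\Id-J_{\gamma A}(\Id-\gamma B))$ and
$\max\{0,-2\rho\}<\gamma(t)<2\nu$. This range is nonempty exactly when $\sigma>0$.
They proved weak convergence of the trajectories and the estimate
$\|T_{\lambda(t),\gamma(t)}(x(t))\|=o(1/t^2)$, and derived a double inertial Halpern
algorithm by discretization. In that estimate $\lambda(t)$ is a multiple of $t^2$, so
it gives convergence of the unscaled residual to zero without a rate. Their work
raises the question whether an algorithm can achieve $o(1/n^2)$ for the residual
itself, and it leaves strong convergence as an open direction.

Rates of order $1/N^2$ are known in more special situations. For convex minimization,
the gradient norm can be reduced at this rate by following an accelerated method with
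the method of Kim and Fessler~\cite{KF} or its composite analogue by Lee, Park, and
Ryu~\cite{LPR}, or by the accumulative regularization of Lan, Ouyang, and
Zhang~\cite{LOZ}. These results use an objective function for $A+B$. For monotone
variational inequalities with a gradient part, Chen, Lan, and Ouyang~\cite{CLO}
accelerate the contribution of that part to a gap function. Under strong convexity or
strong monotonicity, the varying step sizes of Chambolle and Pock~\cite{CP} and Davis
and Yin~\cite{DY} give the rate $1/N^2$ for a squared distance. Closest to our
setting, for monotone $A$ one can combine Tikhonov regularization with the linear
rates of Giselsson~\cite{Gis} for Douglas--Rachford splitting, which gives a residual
of order $(\log N)^2/N^2$. We are not aware of a residual bound of order $1/N^2$ for
general $A$, even when $\rho=0$, or of a result that identifies how the complexity
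depends on $\rho$.

This paper settles both points. Let $\sigma>0$, and let $\theta_N\in(0,\frac{\pi}{2N})$
be the unique solution of
\begin{equation}\label{eq:angle}
\nu\tan\theta\,\tan N\theta=\sigma .
\end{equation}
We construct a single-loop algorithm that makes $N$ calls to each operator and returns
a point with
\begin{equation}\label{eq:headline}
\Res(x_N)\le\frac{\tan^2\theta_N}{\sigma}\,R
\le\min\Big\{\frac{R}{\nu N},\ \frac{\pi^2R}{4\sigma(N-1)^2}\Big\}.
\end{equation}
In general it uses resolvents of both operators. When $B$ is a gradient, one line can
be replaced by a forward evaluation of $B$. The resulting forward-backward method
satisfies $\Res(x_N)\le\pi^2R/(\min\{4\sigma,\nu\}N^2)$. We also prove matching lower
bounds, which gives Table~\ref{tab}. Its first two rows are the contribution of this
paper; the last row follows from~\cite{Lieder,PR}.

\begin{table}[H]
\centering
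\begin{tabular}{lll}
\toprule
Operator $B$ & Access to $B$ & Optimal order of $\Res(x_N)$\\
\midrule
cocoercive & resolvents and forward evaluations & $R/(\nu N+\sigma N^2)$\\
cocoercive gradient & forward evaluations & $R/(\nu N+\min\{\sigma,\nu\}N^2)$\\
cocoercive & forward evaluations & $R/(\nu N)$\\
\bottomrule
\end{tabular}
\caption{Minimax residual of deterministic methods for $\sigma\ge0$. In every row $A$
is an arbitrary maximal $\rho$-comonotone operator, accessed through its resolvents.}
\label{tab}
\end{table}

In the first two rows the rate is thus $1/N^2$ on the whole range $\rho>-\nu$
considered in~\cite{TD}, and it drops to $1/N$ at the endpoint $\rho=-\nu$. At that
endpoint our scheme becomes the dual Halpern iteration of~\cite{YKSR}. Two ideas in the
analysis come from earlier work. Comparing every iterate with the final one is the
technique of~\cite{KF,YKSR}. Letting a gradient at an averaged point play the role of
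an implicit step goes back to the primal-dual reading of Nesterov's method by Lan and
Zhou~\cite{LZ}. The new ingredient is a symmetric mixing of iterate and anchor that
preserves an indefinite quadratic form up to scale. It allows the resolvent indices to
rise and then fall without any loss in the estimates.

The paper is arranged as follows. Section~\ref{sec:prelim} collects the facts we use.
Section~\ref{sec:algorithm} states the algorithm and shows that it is well defined.
Section~\ref{sec:analysis} contains the Lyapunov analysis, the accelerated rates and
strong convergence. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

For $A:\Hi\rightrightarrows\Hi$ we write $\gra A$ for its graph, $\zer A$ for its set
of zeros, and $J_{\gamma A}:=(\Id+\gamma A)^{-1}$ for its resolvent of index $\gamma$.

\begin{definition}[See \cite{BMW,BC}]
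Let $\rho\in\mathbb R$ and $\nu>0$.
\begin{enumerate}
\item[(1)] $A$ is \emph{$\rho$-comonotone} if $\ip{x-y}{a-a'}\ge\rho\|a-a'\|^2$ for all
$(x,a),(y,a')\in\gra A$. It is \emph{maximal} $\rho$-comonotone if it has no proper
$\rho$-comonotone extension.
\item[(2)] $B:\Hi\to\Hi$ is \emph{$\nu$-cocoercive} if it is $\nu$-comonotone.
\end{enumerate}
\end{definition}

With $P:=\Id-\nu B$, cocoercivity of $B$ reads
\begin{equation}\label{eq:coco}
\ip{Bw-By}{Pw-Py}\ge0\qquad\forall w,y\in\Hi .
\end{equation}
It is also equivalent to nonexpansiveness of $\Id-2\nu B$.

\begin{proposition}[\cite{BMW,BDP}]\label{prop:res}
Let $A$ be $\rho$-comonotone and $\gamma>\max\{0,-\rho\}$. Then $J_{\gamma A}$ is at
most single-valued. It is defined on all of $\Hi$ if and only if $A$ is maximal
$\rho$-comonotone. If $\gamma\ge-2\rho$, it is nonexpansive.
\end{proposition}

Since $x=J_{\gamma A}(x+\gamma a)$ for $a\in Ax$, the quantity $\Res$ controls the
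forward-backward residual. Namely, for maximal $A$ and positive $\gamma\ge-2\rho$,
\begin{equation}\label{eq:fbres}
\|x-J_{\gamma A}(x-\gamma Bx)\|\le\gamma\Res(x).
\end{equation}

\begin{proposition}[Wittmann \cite{Wit}]\label{prop:wit}
If $T:\Hi\to\Hi$ is nonexpansive and has a fixed point, then the sequence
\eqref{eq:halpern} converges strongly to the fixed point nearest to $y_0$.
\end{proposition}

\begin{proposition}[Park and Ryu \cite{PR}]\label{prop:PR}
Let $\Hi$ be infinite-dimensional. For every deterministic method that starts at
$x_0$, evaluates $T$ at most $N$ times and returns a point $x$, there is a
nonexpansive $T$ with a fixed point within distance $R$ of $x_0$ such that
$\|x-Tx\|\ge2R/(N+1)$.
\end{proposition}

\begin{lemma}\label{lem:D}
Let $B=\nabla g$ be $\nu$-cocoercive, with $g$ convex, and put
\[
D(w,y):=g(w)-g(y)-\ip{By}{w-y}-\frac\nu2\|Bw-By\|^2 .
\]
Then, for all $w,y,z\in\Hi$,
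\begin{gather}
D(z,y)=D(z,w)+D(w,y)+\ip{Bw-By}{Pz-Pw},\label{eq:three}\\
0\le D(w,y)\le\ip{Bw-By}{Pw-Py}.\label{eq:Dbounds}
\end{gather}
\end{lemma}

\begin{proof}
The inequality $D\ge0$ is the standard one for convex functions with $1/\nu$-Lipschitz
gradient \cite[Theorem~18.15]{BC}. With $G:=g-\frac\nu2\|B\,\cdot\|^2$ we have
$D(w,y)=G(w)-G(y)-\ip{By}{Pw-Py}$, which gives \eqref{eq:three}. Taking $z=y$ in
\eqref{eq:three} gives the upper bound in \eqref{eq:Dbounds}.
\end{proof}

\begin{definition}
For $\delta\in[0,\frac12]$, the \emph{mixing map} $M_\delta:\Hi\times\Hi\to\Hi\times\Hi$
is
\[
M_\delta(s,h):=\big((1-\delta)s+\delta h,\ \delta s+(1-\delta)h\big).
\]
\end{definition}

The first entry is a Halpern step with anchor $h$. The second moves the anchor by the
opposite vector.

\begin{lemma}\label{lem:mix}
If $(s',h')=M_\delta(s,h)$, then
\begin{enumerate}
\item[(i)] $s'+h'=s+h$ and $s'=(1-2\delta)s+\delta(s+h)$;
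\item[(ii)] $\|s'\|^2-\|h'\|^2=(1-2\delta)(\|s\|^2-\|h\|^2)$;
\item[(iii)] $\|h'\|^2\le\|h\|^2+\delta(\|s\|^2-\|h\|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. For (ii), take the inner product of $s'+h'=s+h$ with
$s'-h'=(1-2\delta)(s-h)$. Part (iii) is convexity of the squared norm.
\end{proof}

\section{The Splitting Algorithm and its Well-posedness}\label{sec:algorithm}

The algorithm has two variants. Variant (R) uses resolvents of $B$, and variant (F)
uses only forward evaluations of $B$. The following assumptions are in force in
Sections~\ref{sec:algorithm} and~\ref{sec:analysis}.

\medskip
\noindent\textbf{(H1)} $A$ is maximal $\rho$-comonotone, $B$ is $\nu$-cocoercive, and
$\sigma=\rho+\nu>0$. In variant (F), $B=\nabla g$ for a convex function $g$.

\smallskip
\noindent\textbf{(H2)} $\zer(A+B)\neq\emptyset$. We let $\bar x$ be any of its elements
and put $R:=\|x_0-\bar x\|$.

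\smallskip
\noindent\textbf{(H3)} $N\ge2$ is an integer, $0<\theta<\frac{\pi}{2N}$, and
$\sigma_\theta:=\nu\tan\theta\tan N\theta\le\sigma$. In variant (F),
$\theta\le\frac{\pi}{2(N+4)}$.

\medskip
Write $S_j:=\sin j\theta$ and $C_j:=\cos j\theta$. The step sizes are
\begin{equation}\label{eq:steps}
\gamma_k:=2\nu\frac{C_kC_{N+1-k}}{C_1C_N},\qquad
\gamma_k':=2\nu\frac{S_kS_{N+1-k}}{C_1C_N},\qquad
\beta_k:=2\nu\frac{S_kS_{N-k}}{C_N}\qquad(1\le k\le N),
\end{equation}
and the mixing parameters are
\begin{equation}\label{eq:mixpar}
\phi_k:=\frac{S_1S_k}{C_{k-1}},\qquad
\psi_k:=\frac{S_1C_{N-k}}{S_{N+1-k}}\qquad(1\le k\le N-1).
\end{equation}

\begin{algorithm}[H]
\caption{Mutually Anchored Splitting}\label{alg}
\textbf{Require:} $x_0\in\Hi$, and $N,\theta$ as in (H3). Set $w_0=x_0$, $b_0=Bx_0$ and
$s_1=h_1=x_0-2\nu b_0$.

\textbf{Iterate:} for $k=1,\dots,N-1$,
\[
\left|\;
\begin{aligned}
&x_k=J_{\gamma_kA}(s_k),\qquad a_k=(s_k-x_k)/\gamma_k,\\
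&(\hat s_k,\hat h_k)=M_{\phi_k}\big(x_k-\gamma_k'a_k,\ h_k\big),\\
&w_k=\begin{cases}
J_{\beta_kB}(\hat s_k)&\text{in variant (R)},\\[2pt]
\dfrac{\nu\hat s_k+\beta_k(w_{k-1}-\nu b_{k-1})}{\nu+\beta_k}&\text{in variant (F)},
\end{cases}\qquad b_k=Bw_k,\\
&(s_{k+1},h_{k+1})=M_{\psi_k}\big(\hat s_k-2(\beta_k+\nu)b_k,\ \hat h_k\big).
\end{aligned}\right.
\]
\textbf{Return:} $x_N=J_{\gamma_NA}(s_N)$ and $a_N=(s_N-x_N)/\gamma_N$.
\end{algorithm}

In variant (R) we have $b_k=(\hat s_k-w_k)/\beta_k$ for $k\ge1$. Hence each variant
makes $N$ calls to $A$ and $N$ calls to $B$. The analysis uses two further sequences,
\[
\lambda_k:=2\nu\frac{C_kS_{N+2-k}}{S_1C_1C_N},\qquad
\mu_k:=2\nu\frac{C_{k-1}S_{N-k}}{S_1C_N}\qquad(1\le k\le N).
\]

\begin{lemma}\label{lem:coef}
We have $\gamma_1=\gamma_N=2\nu$ and $\gamma_k'-\gamma_k=2(\sigma_\theta-\nu)\le2\rho$.
Moreover,
\begin{equation}\label{eq:init}
\lambda_1-2\gamma_1=\mu_1>0,\qquad
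\Lambda:=\mu_1+2\nu=2\nu\frac{\tan N\theta}{\tan\theta}=\frac{2\sigma_\theta}{\tan^2\theta},
\end{equation}
and for $1\le k\le N-1$,
\begin{gather}
1-2\phi_k=\frac{C_{k+1}}{C_{k-1}},\qquad
1-2\psi_k=\frac{S_{N-1-k}}{S_{N+1-k}},\qquad
\beta_k+\nu=\nu\frac{C_{N-2k}}{C_N},\label{eq:c1}\\
\lambda_k-\lambda_{k+1}=\gamma_k+\gamma_k',\qquad
\phi_k\lambda_{k+1}=(1-2\phi_k)\gamma_k',\qquad \phi_k\mu_k=\beta_k,\label{eq:c2}\\
\mu_k-\mu_{k+1}=2(\beta_k+\nu),\qquad
\psi_k\mu_{k+1}=(1-2\psi_k)(\beta_k+2\nu),\qquad \psi_k\lambda_{k+1}=\gamma_{k+1}.
\label{eq:c3}
\end{gather}
\end{lemma}

\begin{proof}
The addition formulas give
\[
\gamma_k'-\gamma_k=-\frac{2\nu C_{N+1}}{C_1C_N}=2(\sigma_\theta-\nu),\qquad
\gamma_k+\gamma_k'=\frac{2\nu C_{N+1-2k}}{C_1C_N},\qquad
\beta_k+2\nu=\frac{2\nu C_kC_{N-k}}{C_N}.
\]
Formulas \eqref{eq:init} and \eqref{eq:c1} follow from $S_{j+1}-S_{j-1}=2S_1C_j$,
$C_{j-1}-C_{j+1}=2S_1S_j$, $S_{N-1}+S_1C_N=S_NC_1$ and $2S_kS_{N-k}=C_{N-2k}-C_N$. The
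first identities in \eqref{eq:c2} and \eqref{eq:c3} follow by taking differences in $k$
in
\[
2C_kS_{N+2-k}=S_{N+2}+S_{N+2-2k},\qquad 2C_{k-1}S_{N-k}=S_{N-1}+S_{N+1-2k}.
\]
In each of the other four identities, both sides become the same product after
substituting \eqref{eq:c1} and the definitions.
\end{proof}

\begin{proposition}
Under (H1) and (H3), Algorithm~\ref{alg} is well defined and $a_k\in Ax_k$ for
$1\le k\le N$. All mixing parameters lie in $(0,\frac12)$, except that
$\psi_{N-1}=\frac12$.
\end{proposition}

\begin{proof}
Since $N\theta<\pi/2$, the numbers $S_1,\dots,S_N$ and $C_0,\dots,C_N$ are positive. So
all step sizes used by the algorithm are positive, and
$\gamma_k+\rho\ge\frac12(\gamma_k+\gamma_k')>0$. Proposition~\ref{prop:res} applies to
$A$, and also to the maximally monotone operator $B$. The last assertion follows from
\eqref{eq:mixpar} and \eqref{eq:c1}.
\end{proof}

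\section{Convergence Analysis of the Iterates}\label{sec:analysis}

We begin with an inequality between the coefficients. It is needed only for
variant~(F).

\begin{lemma}\label{lem:forward}
If $\theta\le\frac{\pi}{2(N+4)}$, then for $1\le k\le N-2$,
\[
\beta_{k+1}(\beta_{k+1}+\nu)\le(1-2\psi_k)(1-2\phi_{k+1})(\beta_k+\nu)^2 .
\]
\end{lemma}

\begin{proof}
Put $X:=C_{N-2k}$. By \eqref{eq:steps} and \eqref{eq:c1}, the claim is equivalent to
\begin{equation}\label{eq:equiv}
(2S_{k+1}S_{N+1-k})\,(C_kC_{N-2k-2})\le C_{k+2}X^2 .
\end{equation}
The first factor is positive and equals $X-C_{N+2}$. The second equals
$C_{k+2}X+S_2S_{N-k}$. Since $(N+4)\theta\le\pi/2$, we have $S_2\le C_{N+2}$ and
$S_{N-k}\le C_{k+2}$, so the second factor is at most $C_{k+2}(X+C_{N+2})$. The left
side of \eqref{eq:equiv} is therefore at most $C_{k+2}(X^2-C_{N+2}^2)$.
\end{proof}

\subsection{A Priori Estimate for the Lyapunov Functional}

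Fix any pair $(y,a)\in\gra A$ and put $b:=By$. We call $(y,a)$ the \emph{reference
pair}; the point $y$ need not be a solution. Define the errors
\begin{align*}
e_k&:=s_k-y-\gamma_ka, & f_k&:=h_k-y-(\lambda_k-\gamma_k)a-\mu_kb &&(1\le k\le N),\\
\hat e_k&:=\hat s_k-y-\beta_kb, &
\hat f_k&:=\hat h_k-y-\lambda_{k+1}a-(\mu_k-\beta_k)b &&(1\le k\le N-1),
\end{align*}
and the errors after the calls to $A$ and $B$,
\[
e_k^+:=e_k-(\gamma_k+\gamma_k')(a_k-a),\qquad
\hat e_k^+:=\hat e_k-2(\beta_k+\nu)(b_k-b).
\]
The coefficients were chosen so that the errors undergo the same mixing as the iterates.

\begin{lemma}\label{lem:errors}
For $1\le k\le N-1$,
\[
(\hat e_k,\hat f_k)=M_{\phi_k}(e_k^+,f_k),\qquad
(e_{k+1},f_{k+1})=M_{\psi_k}(\hat e_k^+,\hat f_k).
\]
In particular, $e_N=f_N=\frac12(\hat e_{N-1}^++\hat f_{N-1})$. Also,
$f_1=e_1-\mu_1(a+b)$.
\end{lemma}

\begin{proof}
The maps $M_\delta$ are linear and fix $(y,y)$. We have
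\[
(e_k^+,f_k)=(x_k-\gamma_k'a_k,\,h_k)-(y,y)
-\big(-\gamma_k'a,\ (\lambda_k-\gamma_k)a+\mu_kb\big).
\]
By \eqref{eq:c2}, the entries of the last pair add up to $\lambda_{k+1}a+\mu_kb$. By
Lemma~\ref{lem:mix}(i) and \eqref{eq:c2}, $M_{\phi_k}$ sends this pair to the pair with
the same sum and first entry
\[
-(1-2\phi_k)\gamma_k'a+\phi_k(\lambda_{k+1}a+\mu_kb)=\beta_kb .
\]
This proves the first relation. Similarly,
\[
(\hat e_k^+,\hat f_k)=(\hat s_k-2(\beta_k+\nu)b_k,\,\hat h_k)-(y,y)
-\big(-(\beta_k+2\nu)b,\ \lambda_{k+1}a+(\mu_k-\beta_k)b\big).
\]
By \eqref{eq:c3}, the last pair has sum $\lambda_{k+1}a+\mu_{k+1}b$, and $M_{\psi_k}$
sends it to the pair with this sum and first entry $\gamma_{k+1}a$. This proves the
second relation. The remaining assertions follow from $\psi_{N-1}=\frac12$, from
$s_1=h_1$, and from \eqref{eq:init}.
\end{proof}

Introduce the positive weights
\[
m_1:=1,\qquad \hat m_k:=\frac{m_k}{1-2\phi_k}\quad(k\le N-1),\qquad
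m_{k+1}:=\frac{\hat m_k}{1-2\psi_k}\quad(k\le N-2),
\]
and $V_k:=4\hat m_k\beta_k(\beta_k+\nu)/\nu$. Put $D_k:=D(w_k,y)$ in variant (F) and
$D_k:=0$ in variant (R). The Lyapunov functional is
\[
\mathcal E_k:=m_k\big(\|e_k\|^2-\|f_k\|^2\big)+V_kD_{k-1}\qquad(1\le k\le N-1).
\]
It has no definite sign.

\begin{theorem}\label{thm:lyap}
Under (H1) and (H3), for every reference pair, the sequence $(\mathcal E_k)$ is
non-increasing, and for $1\le k\le N-1$,
\begin{equation}\label{eq:prior}
m_k\big(\|e_k^+\|^2-\|f_k\|^2\big)\le\mathcal E_1,\qquad
\hat m_k\big(\|\hat e_k^+\|^2-\|\hat f_k\|^2\big)\le\mathcal E_1 .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{The call to $A$.} We have $e_k=x_k-y+\gamma_k(a_k-a)$ and
$e_k^+=x_k-y-\gamma_k'(a_k-a)$. Since $\gamma_k'-\gamma_k\le2\rho$, comonotonicity gives
\begin{equation}\label{eq:callA}
\|e_k\|^2-\|e_k^+\|^2=(\gamma_k+\gamma_k')
\Big(2\ip{x_k-y}{a_k-a}-(\gamma_k'-\gamma_k)\|a_k-a\|^2\Big)\ge0 .
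\end{equation}

\noindent\textbf{The call to $B$.} Put $q_k:=\hat s_k-(\beta_k+\nu)b_k$. Then
$\frac12(\hat e_k+\hat e_k^+)=q_k-Py$, and so
\[
\|\hat e_k\|^2-\|\hat e_k^+\|^2=4(\beta_k+\nu)\ip{b_k-b}{q_k-Py}.
\]
In variant (R) we have $q_k=Pw_k$, and the right side is nonnegative by
\eqref{eq:coco}. In variant (F), the definition of $w_k$ gives
\[
q_k=Pw_k+\frac{\beta_k}{\nu}(Pw_k-Pw_{k-1}).
\]
Lemma~\ref{lem:D} gives $\ip{b_k-b}{Pw_k-Py}\ge D_k$ and
$\ip{b_k-b}{Pw_k-Pw_{k-1}}\ge D_k-D_{k-1}$. In both variants, therefore,
\begin{equation}\label{eq:callB}
\hat m_k\|\hat e_k^+\|^2+\frac{4\hat m_k(\beta_k+\nu)^2}{\nu}D_k
\le\hat m_k\|\hat e_k\|^2+V_kD_{k-1}.
\end{equation}

\noindent\textbf{The mixing steps.} Lemma~\ref{lem:errors}, Lemma~\ref{lem:mix}(ii) and
\eqref{eq:callA} give
\begin{equation}\label{eq:half}
\hat m_k\big(\|\hat e_k\|^2-\|\hat f_k\|^2\big)
=m_k\big(\|e_k^+\|^2-\|f_k\|^2\big)\le\mathcal E_k-V_kD_{k-1}.
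\end{equation}
Adding \eqref{eq:callB}, we obtain
\begin{equation}\label{eq:full}
\hat m_k\big(\|\hat e_k^+\|^2-\|\hat f_k\|^2\big)
+\frac{4\hat m_k(\beta_k+\nu)^2}{\nu}D_k\le\mathcal E_k .
\end{equation}
Let $k\le N-2$. By the same two lemmas, the first term in \eqref{eq:full} equals
$m_{k+1}(\|e_{k+1}\|^2-\|f_{k+1}\|^2)$. The second term is at least $V_{k+1}D_k$: this
is trivial in variant (R) and is Lemma~\ref{lem:forward} in variant (F). Hence
$\mathcal E_{k+1}\le\mathcal E_k$. Since $D_k\ge0$, the bounds \eqref{eq:prior} follow
from \eqref{eq:half} and \eqref{eq:full}.
\end{proof}

\subsection{Accelerated Residual Rates}

We apply Theorem~\ref{thm:lyap} twice, once with the output of the algorithm as
reference and once with a solution.

\begin{theorem}\label{thm:main}
Under (H1)--(H3), both variants of Algorithm~\ref{alg} satisfy
\begin{enumerate}
\item[(i)] $\displaystyle
\Res(x_N)\le\|a_N+Bx_N\|\le\frac{\tan\theta}{\nu\tan N\theta}\,\|x_0-\bar x\|$;
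\item[(ii)] $\|x_N-\bar x\|\le\|x_0-\bar x\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u:=Px_0-P\bar x$ and $v:=Bx_0-B\bar x$. Then
\begin{equation}\label{eq:uv}
\ip uv\ge0,\qquad x_0-\bar x=u+\nu v,\qquad s_1-(\bar x-2\nu B\bar x)=u-\nu v .
\end{equation}
Let $\varepsilon:=0$ in variant (R) and $\varepsilon:=V_1/(2\mu_1)$ in variant (F). In
variant (F) we have $\theta\le\pi/12$ and $\tan N\theta\le1/\tan4\theta$, so
$\sigma_\theta\le\nu/4$. Moreover, $\beta_1=S_1^2\mu_1$ and $\hat m_1=1/C_2$, so
\[
\varepsilon=2S_1^2\frac{C_{N-2}}{C_2C_N}=2S_1^2(1+\tan2\theta\tan N\theta)\le3S_1^2 .
\]
Together with \eqref{eq:init}, this gives, in both variants,
\begin{equation}\label{eq:eps}
0\le\varepsilon\le\tfrac12,\qquad \Lambda\varepsilon\le6\sigma_\theta,\qquad
\Lambda\varepsilon\le\tfrac32\nu .
\end{equation}

\noindent\textbf{(i) The residual.} Take $(y,a)=(x_N,a_N)$ and put $r:=a+b$. Then
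$e_N=0$, so $\hat e_{N-1}^+=-\hat f_{N-1}$ by Lemma~\ref{lem:errors}. The second
inequality in \eqref{eq:prior} with $k=N-1$ gives $\mathcal E_1\ge0$. Since
$f_1=e_1-\mu_1r$, this means
\begin{equation}\label{eq:start}
\mu_1\|r\|^2\le2\ip r{e_1}+2\varepsilon D_0 .
\end{equation}
Put $\tilde a:=a+B\bar x$, $\tilde b:=b-B\bar x$ and
$Q:=\ip{\tilde b}{Py-P\bar x}\ge0$. Then $r=\tilde a+\tilde b$ and
$e_1=u-\nu v-(y-\bar x+2\nu\tilde a)$. As $-B\bar x\in A\bar x$, comonotonicity gives
\begin{align*}
\ip r{y-\bar x+2\nu\tilde a}
&\ge\rho\|\tilde a\|^2+\nu\|\tilde b\|^2+Q+2\nu\ip{\tilde a+\tilde b}{\tilde a}
=\sigma\|\tilde a\|^2+\nu\|r\|^2+Q .
\end{align*}
Substituting into \eqref{eq:start}, we get
\begin{equation}\label{eq:key}
\Lambda\|r\|^2+2\sigma\|\tilde a\|^2+2Q\le2\ip r{u-\nu v}+2\varepsilon D_0 .
\end{equation}
In variant (R) this already gives $\Lambda\|r\|\le2\|u-\nu v\|\le2R$.

In variant (F), Lemma~\ref{lem:D} gives
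\[
D_0=D(x_0,\bar x)+D(\bar x,y)-\ip{\tilde b}u\le\ip uv+Q+\ip{\tilde a-r}u .
\]
Insert this into \eqref{eq:key}, and use $\varepsilon\le1$ and
$2\varepsilon\ip{\tilde a}u\le2\sigma\|\tilde a\|^2+\frac{\varepsilon^2}{2\sigma}\|u\|^2$.
With $z:=(1-\varepsilon)u-\nu v$, we obtain
\[
\Lambda\|r\|^2\le2\ip rz+2\varepsilon\ip uv+\frac{\varepsilon^2}{2\sigma}\|u\|^2 .
\]
Now use $2\ip rz\le\frac\Lambda2\|r\|^2+\frac2\Lambda\|z\|^2$ and multiply by
$\Lambda/2$:
\[
\frac{\Lambda^2}4\|r\|^2\le
\Big((1-\varepsilon)^2+\frac{\Lambda\varepsilon^2}{4\sigma}\Big)\|u\|^2
+\big(\Lambda\varepsilon-2\nu(1-\varepsilon)\big)\ip uv+\nu^2\|v\|^2 .
\]
By \eqref{eq:eps}, the first coefficient is at most
$(1-\varepsilon)^2+\frac32\varepsilon\le1$, and the second is at most $2\nu$. By
\eqref{eq:uv}, the right side is at most $\|u+\nu v\|^2=R^2$. Thus
$\|r\|\le2R/\Lambda$ in both variants, which is (i) by \eqref{eq:init}.

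\smallskip
\noindent\textbf{(ii) The distance.} Take $(y,a)=(\bar x,-B\bar x)$. Then
$e_1=f_1=u-\nu v$, and \eqref{eq:Dbounds} and \eqref{eq:eps} give
$\mathcal E_1=2\mu_1\varepsilon D_0\le3\nu\ip uv$. By Lemma~\ref{lem:errors},
Lemma~\ref{lem:mix}(iii) and \eqref{eq:prior},
\[
\|f_N\|^2\le\|f_1\|^2+\mathcal E_1\sum_{k=1}^{N-1}
\Big(\frac{\phi_k}{m_k}+\frac{\psi_k}{\hat m_k}\Big).
\]
With the convention $1/m_N:=0$, the $k$th summand equals
$\frac12(1/m_k-1/m_{k+1})$, so the sum is $\frac12$. Hence
\[
\|e_N\|^2=\|f_N\|^2\le\|u-\nu v\|^2+\tfrac32\nu\ip uv\le R^2 .
\]
Finally, $e_N=s_N-(\bar x-2\nu B\bar x)$, and the nonexpansive map $J_{2\nu A}$ sends
$s_N$ to $x_N$ and $\bar x-2\nu B\bar x$ to $\bar x$. So $\|x_N-\bar x\|\le\|e_N\|\le R$.
\end{proof}

\begin{corollary}\label{cor:rates}
Let (H1) and (H2) hold, let $N\ge2$, and let $\theta_N$ be given by \eqref{eq:angle}.
\begin{enumerate}
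\item[(i)] Variant (R) with $\theta=\theta_N$ satisfies \eqref{eq:headline}. For
$\rho=0$ the bound reads
\[
\Res(x_N)\le\frac R\nu\tan^2\frac{\pi}{2(N+1)} .
\]
\item[(ii)] Variant (F) with $\theta=\min\{\theta_N,\frac{\pi}{2(N+4)}\}$ satisfies
\[
\Res(x_N)\le\min\Big\{\frac R{\nu N},\ \frac{\pi^2R}{\min\{4\sigma,\nu\}\,N^2}\Big\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The bound $R/(\nu N)$ follows from $\tan N\theta\ge N\tan\theta$. Since $\sin t\le t$
and $\cos t\ge1-2t/\pi$ on $[0,\pi/2]$, we have
\begin{equation}\label{eq:tan}
\tan\frac{j\pi}{2n}\le\frac{j\pi}{2(n-j)}\qquad(0<j<n).
\end{equation}
If $\theta=\theta_N$, the factor in Theorem~\ref{thm:main}(i) equals
$\tan^2\theta/\sigma$. By \eqref{eq:tan}, $\tan\theta$ is at most $\frac{\pi}{2(N-1)}$
in case (i) and at most $\frac\pi{2N}$ in case (ii). If $\theta=\frac{\pi}{2(N+4)}$, the
factor equals $\tan\theta\tan4\theta/\nu$, which is at most $\pi^2/(\nu N^2)$ by
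\eqref{eq:tan}. For $\rho=0$, equation \eqref{eq:angle} says that
$\cos((N+1)\theta_N)=0$.
\end{proof}

\begin{remark}[The endpoint $\sigma=0$]\label{rem:endpoint}
As $\theta\to0$, the coefficients tend to
\begin{gather*}
\gamma_k=2\nu,\qquad \gamma_k'=\beta_k=\phi_k=0,\qquad \psi_k=\frac1{N+1-k},\\
\lambda_k=2\nu(N+2-k),\qquad \mu_k=2\nu(N-k),\qquad \Lambda=2\nu N .
\end{gather*}
These values satisfy \eqref{eq:c2} and \eqref{eq:c3}, and the proof for variant (R)
applies to them whenever $\sigma\ge0$. It gives $\Res(x_N)\le R/(\nu N)$ with forward
evaluations of $B$ only. The limiting method is the dual Halpern iteration
of~\cite{YKSR} for the map $(\Id-2\nu B)J_{2\nu A}$.
\end{remark}

\begin{remark}[An example]
Let $g_1,g_2$ be convex with $1/\nu$-Lipschitz gradients. Let $K$ be a square matrix
with least singular value $\kappa>0$, and let $\tau>0$. Stationarity for
\[
\min_p\max_q\ g_1(p)-\frac\tau2\|p\|^2+\ip{Kp}q+\frac\tau2\|q\|^2-g_2(q)
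\]
is \eqref{eq:problem} with $B=(\nabla g_1,\nabla g_2)$ and
$A(p,q)=(K^*q-\tau p,\,-Kp-\tau q)$. Here $A$ is maximal $\rho$-comonotone with
$\rho=-\tau/(\tau^2+\kappa^2)$, and it is neither monotone nor a gradient. Variant (F)
has residual $O(1/N^2)$ as soon as $\tau<\nu(\tau^2+\kappa^2)$.
\end{remark}

\subsection{Strong Convergence with Residual $o(1/n^2)$}

Algorithm~\ref{alg} needs its horizon in advance; see~\cite{VG} for obstructions to
horizon-free last-iterate acceleration of gradient norms. We remove this requirement
by reporting the outputs of successive runs.

Fix $x_{\rm anc}\in\Hi$. Let $(y_n)$ be the sequence \eqref{eq:halpern} with
$y_0=x_{\rm anc}$ and $T=J_{2\nu A}(\Id-2\nu B)$. At stage $j=1,2,\dots$, advance this
sequence to $y_{2^j}$. Then run Algorithm~\ref{alg} from $y_{2^j}$, with $N=2^j$ and
$\theta$ as in Corollary~\ref{cor:rates}. For $n\ge4$, let $z_n$ be the output of the
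last stage completed within $n$ calls to each operator.

\begin{theorem}\label{thm:strong}
Under (H1) and (H2), in either variant, $(z_n)$ converges strongly to the point
$x^*\in\zer(A+B)$ nearest to $x_{\rm anc}$. Moreover, for every positive
$\gamma\ge-2\rho$,
\[
\Res(z_n)=o\Big(\frac1{n^2}\Big),\qquad
\|z_n-J_{\gamma A}(z_n-\gamma Bz_n)\|=o\Big(\frac1{n^2}\Big).
\]
\end{theorem}

\begin{proof}
The map $T$ is nonexpansive and its fixed points are the zeros of $A+B$. So
$y_n\to x^*$ by Proposition~\ref{prop:wit}. Stage $j$ ends after $3\cdot2^j-2$ calls to
each operator. Hence, if $z_n$ is the output of stage $j$, then $2^j>n/6$.
Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:rates}, with $\bar x=x^*$, give
\[
\|z_n-x^*\|\le\|y_{2^j}-x^*\|,\qquad n^2\Res(z_n)\le c\,\|y_{2^j}-x^*\|,
\]
where $c$ depends only on $\sigma$ and $\nu$. Both right sides tend to zero. The last
assertion follows from \eqref{eq:fbres}.
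\end{proof}

\begin{remark}[Linear convergence]
Suppose that $\eta\dist(x,\zer(A+B))\le\Res(x)$ for some $\eta>0$ whenever
$\|x-\bar x\|\le R$. Restart Algorithm~\ref{alg} from its own output. By
Theorem~\ref{thm:main}(ii), all outputs remain in this ball. By
Corollary~\ref{cor:rates}, a suitable $N=O(1+(\eta\sigma)^{-1/2})$ halves the distance
to the solution set at each restart. In variant (F), replace $\sigma$ by
$\min\{\sigma,\nu\}$.
\end{remark}

\section{Lower Bounds and Optimality of the Algorithm}\label{sec:lower}

In this section $\nu>0$, $\sigma\ge0$, and $\Hi$ is infinite-dimensional. A \emph{call}
at a point $z$ returns one of $Bz$, $J_{\beta B}z$ with $\beta>0$, or $J_{\gamma A}z$
with $\gamma>\max\{0,-\rho\}$. A \emph{deterministic method} knows $\rho,\nu,R$ and
$x_0$. It chooses the point, the type and the index of each call, and finally its
output, as arbitrary functions of the previous answers.

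The hard instance is a chain whose links are assigned alternately to the two operators,
as in Woodworth and Srebro~\cite{WS}. Here the links assigned to $A$ may have negative
weight. The orthogonalization argument is that of Nemirovski and Yudin~\cite{NY}.

\begin{theorem}\label{thm:lower}
Let $R>0$ and $N\ge1$. For every deterministic method making at most $2N+1$ calls in
total, there are a maximal $\rho$-comonotone operator $A$ and a convex quadratic $g$
with $\nu$-cocoercive gradient $B$, such that $A+B$ has a zero at distance $R$ from
$x_0$ and the output $x$ satisfies
\begin{equation}\label{eq:lower}
\Res(x)\ge\frac{3R}{2(N+1)\big(3\nu+(2N+3)\sigma\big)} .
\end{equation}
If the method never calls a resolvent of $B$, there is also such an instance with $A=0$
and
\begin{equation}\label{eq:lowerF}
\Res(x)\ge\frac{3R}{4\nu(N+1)(4N+9)} .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{The instance.} Let $K:=N+1$ and $n:=2K$. Let $u_1,\dots,u_n$ be orthonormal
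vectors and $c>0$ a constant, all to be chosen below. Put
\[
\xi_j(x):=\ip{x-x_0}{u_j}\quad(1\le j\le n),\qquad \xi_0:=c,\qquad \xi_{n+1}:=0,\qquad
u_0:=u_{n+1}:=0 .
\]
For $1\le j\le n+1$, let $d_j:=u_j-u_{j-1}$. Let $\varrho_j:=2\nu$ for odd $j$ and
$\varrho_j:=2\rho$ for even $j$. Consider real numbers $I_j$ subject to
\begin{equation}\label{eq:links}
\varrho_jI_j=\xi_j(x)-\xi_{j-1}(x).
\end{equation}
Define $Bx:=\sum_{j\text{ odd}}I_jd_j$. Define $Ax$ as the set of all sums
$\sum_{j\text{ even}}I_jd_j$ whose coefficients satisfy \eqref{eq:links}. This set is a
singleton unless $\rho=0$.

Distinct vectors $d_j$ of equal parity are orthogonal. Also $\|d_j\|^2\le2$, with
equality for even $j$. Hence $B$ is the gradient of the convex quadratic
$\frac1{4\nu}\sum_{j\text{ odd}}(\xi_j-\xi_{j-1})^2$, whose Hessian has norm at most
$1/\nu$; so $B$ is $\nu$-cocoercive. For two points of $\gra A$,
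\[
\ip{x-x'}{a-a'}=\sum_{j\text{ even}}2\rho(I_j-I_j')^2=\rho\|a-a'\|^2 .
\]
Solving \eqref{eq:links} with $x=z-\gamma a$ gives, for $\gamma>\max\{0,-\rho\}$ and
every $z\in\Hi$,
\begin{equation}\label{eq:answer}
J_{\gamma A}z=z-\gamma\sum_{j\text{ even}}
\frac{\xi_j(z)-\xi_{j-1}(z)}{\varrho_j+\gamma\|d_j\|^2}\,d_j .
\end{equation}
So $A$ is maximal $\rho$-comonotone by Proposition~\ref{prop:res}. The same formula,
summed over odd $j$, gives the resolvents of $B$.

\smallskip
\noindent\textbf{Choice of the vectors.} We may assume that the method makes exactly
$n-1$ calls, at points $z_1,\dots,z_{n-1}$, and returns $z_n$. When it presents $z_i$,
choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to
$z_1-x_0,\dots,z_i-x_0$. Then $\xi_j(z_i)=0$ for all $j\ge i$, whatever the later
choices are. Thus all terms with $j>i$ vanish in $Bz_i$ and in the resolvent formulas.
The $i$th answer therefore depends only on $u_1,\dots,u_i$, and the construction is
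consistent. The output $x=z_n$ satisfies $\xi_n(x)=0$.

\smallskip
\noindent\textbf{The residual.} Every element of $(A+B)(x)$ has the form
$r=\sum_{j=1}^n(I_j-I_{j+1})u_j$ with \eqref{eq:links}. Let
$t_j:=\varrho_1+\dots+\varrho_j$, so that
\[
t_{2i-1}=2(\nu+(i-1)\sigma),\qquad t_{2i}=2i\sigma,\qquad t_{n+1}=2(\nu+K\sigma)>0 .
\]
Put $W:=(\sum_{j=1}^nt_j^2)^{1/2}$ and $c:=Rt_{n+1}/W$; these do not depend on the
vectors $u_j$. Taking all $I_j=-c/t_{n+1}$, and using $t_{n+1}-t_j=t_{n+1-j}$, we see
that
\[
\bar x:=x_0+\frac{c}{t_{n+1}}\sum_{j=1}^nt_{n+1-j}u_j
\]
is a zero of $A+B$ at distance $R$ from $x_0$.

At the output, $\xi_n=\xi_{n+1}=0$ and $\varrho_{n+1}=2\nu$, so $I_{n+1}=0$. For every
$r\in(A+B)(x)$, summation by parts gives
\[
\sum_{j=1}^nt_j\ip r{u_j}=\sum_{j=1}^n\varrho_jI_j=\xi_n(x)-\xi_0=-c .
\]
By the Cauchy--Schwarz inequality, $\Res(x)\ge c/W=Rt_{n+1}/W^2$. Finally,
\[
W^2=4K\Big(\nu^2+(K-1)\nu\sigma+\frac{2K^2+1}3\sigma^2\Big)
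\le4K(\nu+K\sigma)\Big(\nu+\frac{2K+1}3\sigma\Big),
\]
which gives \eqref{eq:lower}.

\smallskip
\noindent\textbf{Forward evaluations.} Let $(A',B')$ be the instance above for the
moduli $\rho'=\nu'=2\nu$, and put $A:=0$ and $B:=A'+B'$. Then $B$ is the gradient of a
convex quadratic whose Hessian has norm at most $1/\nu$. Calls to $A$ give no
information, and $Bz_i$ again depends only on $u_1,\dots,u_i$. The same argument, with
$(2\nu,4\nu)$ in place of $(\nu,\sigma)$, gives \eqref{eq:lowerF}.
\end{proof}

\begin{corollary}\label{cor:minimax}
Let $N\ge2$ and $\sigma\ge0$. In each row of Table~\ref{tab}, the least worst-case
residual of a deterministic method with $N$ calls to each operator lies between two
absolute positive multiples of the stated quantity.
\end{corollary}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:rates} and Remark~\ref{rem:endpoint},
since $\min\{1/p,1/q\}\le2/(p+q)$ for $p,q>0$. The lower bound in the first row is
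\eqref{eq:lower}. In the second row it is \eqref{eq:lower} if $\rho\le0$ and
\eqref{eq:lowerF} if $\rho>0$. In the third row it is Proposition~\ref{prop:PR} with
$A=0$ and $B=(\Id-T)/(2\nu)$.
\end{proof}

\begin{remark}[Scope of the assumptions]
\leavevmode
\begin{enumerate}
\item[(1)] A resolvent index fixed independently of $N$ cannot give the accelerated
rate for $\rho\le0$. Take $B=0$ and the maximally monotone $A$ with
$J_{\gamma A}=(\Id+T)/2$. If only the index $\gamma$ is used, then
Proposition~\ref{prop:PR} and \eqref{eq:fbres} give $\Res(x)\ge R/(\gamma(N+1))$ in the
worst case.
\item[(2)] If two maximal comonotone operators have moduli with positive sum, one of
them is cocoercive. So variant (R) covers every such pair.
\item[(3)] For $\sigma<0$ the class contains every Lipschitz equation $Fx=0$. Take
$A=\rho^{-1}\Id$ and $B=|\rho|^{-1}\Id+\tau F$. Since $0<\nu/|\rho|<1$, the map
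$\Id-2\nu B$ is nonexpansive for small $\tau>0$, and $A+B=\tau F$.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the sum of a maximal $\rho$-comonotone operator and a $\nu$-cocoercive operator,
the optimal residual after $N$ resolvent calls to each has order
$R/(\nu N+(\rho+\nu)N^2)$. When the cocoercive operator is a gradient and
$-\nu\le\rho\le0$, a forward-backward method attains the same order. For $\rho>-\nu$,
the rate $o(1/n^2)$ holds for the unscaled residual, together with strong convergence.
These complexity statements count each resolvent as one call, whatever its index. We
have not determined the leading constant: in the resolvent model our bounds place it
between $3/4$ and $\pi^2/4$, in units of $R/(\sigma N^2)$. Lower bounds for randomized
methods, and optimal methods that do not know $\rho$ and $\nu$, are also left open.

\end{document}
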